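# A SHORT CONVERGENCE PROOF FOR SHEHU'S INERTIAL METHOD FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Shehu introduced an inertial Krasnoselskii-Mann iteration for a nonexpansive mapping of a real Hilbert space. He proved that it converges weakly when the mapping has a fixed point and the parameters satisfy certain bounds and monotonicity conditions. We give a short, self-contained proof of this theorem. Under his bounds, the next iterate and the next extrapolated point are convex combinations of the same two points, and the larger of their distances to a fixed point is nonincreasing. This observation replaces both the inertial energy and the lemma on second-order difference inequalities in the original proof. It also removes the monotonicity conditions and yields Shehu's rate of convergence, under his hypotheses, with a smaller constant.

**Keywords and phrases:** Nonexpansive Mappings, Inertial Krasnoselskii-Mann Iteration, Weak Convergence, Rate of Convergence, Hilbert Spaces.

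**2010 Mathematics Subject Classification:** 47H09, 47J25, 65K15.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $T:H\to H$ be nonexpansive, so that

$$\|Tx-Ty\|\le\|x-y\|\quad\forall x,y\in H,$$

and suppose that its fixed point set $F(T):=\{x\in H: Tx=x\}$ is nonempty.

The iteration of Krasnoselskii [9] and Mann [11] is

$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n. \tag{1}$$

When the $\beta_n$ lie in a compact subinterval of $(0,1)$, its weak convergence is easy to prove. Each step is a convex combination, so the distance from $x_n$ to any fixed point is nonincreasing.

Inertial versions of (1) apply $T$ at an extrapolated point, and this monotonicity can then fail. Following Alvarez and Attouch [1], they are usually analyzed through a second-order difference inequality for the squared distance to a fixed point (see [3, 10, 12]).

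In [15], Shehu studied the iteration

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big((1-\beta_n)w_n+\beta_nTw_n\big),\end{cases}\qquad n\ge1. \tag{2}$$

His main result [15, Theorem 1] states that $\{x_n\}$ converges weakly to a point of $F(T)$ if $x_0=x_1$ and

(a) $0\le\theta_n\le\theta_{n+1}\le1$;

(b) $0<\alpha\le\alpha_n\le\alpha_{n+1}\le\frac1{2+\delta}$ for some $\delta>0$; and

(c) $0<\beta\le\beta_n\le\gamma<1$.

For $z\in F(T)$, his proof derives a second-order inequality for $\|x_n-z\|^2$ and uses the monotonicity in (a) and (b) to show that the energy

$$\Gamma_n=\|x_n-z\|^2-\alpha_n\theta_n\|x_{n-1}-z\|^2+\alpha_n\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2$$

is nonincreasing. A geometric recursion then bounds $\Gamma_n$ from below, and a lemma from [10] gives the convergence of $\|x_n-z\|$. A further limit argument shows that $Tw_n-w_n\to0$.

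Iteration (2) is a Krasnoselskii-Mann iteration of the so-called reflected type for the mappings $(1-\beta_n)I+\beta_nT$. Reflected iterations belong to the family introduced by Dong, Cho and Rassias [6], for which inertial factors larger than 1 were considered in [7]. The closest later result known to us is that of Cortild and Peypouquet [5, Theorem 2.1], which contains Shehu's theorem and also allows errors and a second extrapolation. Its proof again starts from a second-order inequality. Applied to (2), it requires that $\theta_n\le1$ and that $\{\alpha_n\theta_n\}$ be nondecreasing. For constant parameters, their compatibility condition reduces to $(1+\theta)\alpha<1$, so this threshold, which reappears below, is not new.

The purpose of this paper is to show that (2) can be treated almost exactly like (1). Although $w_{n+1}$ lies beyond $x_{n+1}$, conditions (a) and (b) keep it inside the segment on which $x_{n+1}$ was chosen. As a result,

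$$\max\{\|x_n-z\|,\|w_n-z\|\}$$

is nonincreasing. One application of the usual identity for convex combinations then replaces all the steps of Shehu's proof listed above.

The devices involved are familiar elsewhere. A maximum of distances is a standard Lyapunov function for asynchronous iterations and consensus (see [2, 13]). Momentum methods are also often rewritten in terms of averages, and [8] relates several such forms to inertial iterations. We are not aware of an earlier convergence proof for (2) along these lines.

Section 2 proves the two classical facts that we need. Section 3 contains the proof of weak convergence, and Section 4 obtains the rate from the same idea. Section 5 compares the argument with the original one.

## 2. PRELIMINARIES

Both lemmas below already occur in the usual analysis of (1), and neither involves inertia. We include their proofs, so that the only fact taken for granted is that bounded sequences in $H$ have weakly convergent subsequences.

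**Lemma 1:** For $x,y,z\in H$ and $t\in[0,1]$,

$$\|(1-t)x+ty-z\|^2=(1-t)\|x-z\|^2+t\|y-z\|^2-t(1-t)\|x-y\|^2.$$

**Proof:** By translation we may take $z=0$. Both sides then expand to $(1-t)^2\|x\|^2+2t(1-t)\langle x,y\rangle+t^2\|y\|^2$. ∎

The next lemma combines the arguments of Browder [4] and Opial [14].

**Lemma 2:** Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. Let $\{w_n\}$ be a sequence in $H$ such that $\|Tw_n-w_n\|\to0$ and $\{\|w_n-z\|\}$ converges for every $z\in F(T)$. Then $\{w_n\}$ converges weakly to a point of $F(T)$.

**Proof:** The sequence is bounded, so it suffices to show that its weak subsequential limits are fixed points and coincide. Let $p$ be such a limit. Since $\|w_n-Tp\|\le\|w_n-Tw_n\|+\|w_n-p\|$ and $\{w_n\}$ is bounded,

$$\|p-Tp\|^2+2\langle w_n-p,p-Tp\rangle=\|w_n-Tp\|^2-\|w_n-p\|^2\le o(1).$$

Passing to the limit along a subsequence that converges weakly to $p$ gives $Tp=p$. If $q$ is also a weak subsequential limit, then $p,q\in F(T)$, and so

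$$2\langle w_n,p-q\rangle=\|w_n-q\|^2-\|w_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Comparing the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. ∎

## 3. WEAK CONVERGENCE ANALYSIS

We state the theorem under the hypotheses that the proof uses. Shehu's conditions (a)-(c) imply (A)-(C) below with $b=\frac{2}{2+\delta}$, so [15, Theorem 1] is a special case.

**Theorem 1:** Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and let $\{x_n\}$ be given by (2) with arbitrary $x_0,x_1\in H$. Assume that there are constants $\alpha,b,\beta$ such that, for all $n\ge1$,

(A) $\theta_n\ge0$;

(B) $0<\alpha\le\alpha_n$ and $(1+\theta_{n+1})\alpha_n\le b<1$; and

(C) $0<\beta\le\beta_n\le1$.

Then $\{x_n\}$ has a weak limit, and this limit belongs to $F(T)$.

**Proof:** Put $u_n:=(1-\beta_n)w_n+\beta_nTw_n$. By (2),

$$x_{n+1}=x_n+\alpha_n(u_n-x_n),\qquad w_{n+1}=x_n+(1+\theta_{n+1})\alpha_n(u_n-x_n). \tag{3}$$

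Thus, by (A) and (B), *both $x_{n+1}$ and $w_{n+1}$ have the form $(1-t)x_n+tu_n$ with $t\in[\alpha,b]$.*

Fix $z\in F(T)$ and put

$$r_n:=\max\{\|x_n-z\|,\|w_n-z\|\}.$$

The closed ball of radius $r_n$ about $z$ contains $x_n$ and $w_n$. It contains $Tw_n$ by nonexpansiveness, and hence $u_n$ by convexity. Lemma 1 therefore gives, for $t\in[\alpha,b]$,

$$\|(1-t)x_n+tu_n-z\|^2\le r_n^2-t(1-t)\|u_n-x_n\|^2.$$

Applying this to $x_{n+1}$ and to $w_{n+1}$, we obtain

$$r_{n+1}^2\le r_n^2-\alpha(1-b)\|u_n-x_n\|^2. \tag{4}$$

Hence $\{r_n\}$ converges and $\|u_n-x_n\|\to0$. Since $x_{n+1}$ and $w_{n+1}$ lie on the segment from $x_n$ to $u_n$, we also have $\|w_{n+1}-x_{n+1}\|\le\|u_n-x_n\|\to0$. Consequently,

$$0\le r_n-\|w_n-z\|\le\|x_n-w_n\|\to0$$

and

$$\beta\|Tw_n-w_n\|\le\|u_n-w_n\|\le\|u_n-x_n\|+\|x_n-w_n\|\to0.$$

So $\{\|w_n-z\|\}$ converges for every $z\in F(T)$, and $\|Tw_n-w_n\|\to0$. By Lemma 2, $\{w_n\}$ converges weakly to a point of $F(T)$. Since $x_n-w_n\to0$, so does $\{x_n\}$. ∎

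## 4. RATE OF CONVERGENCE ANALYSIS

The same quantity $r_n$ gives the nonasymptotic rate. For $x_0=x_1$ and under (a)-(c), [15, Theorem 2] is the estimate below with its right-hand side multiplied by $M=1+\frac{2\epsilon}{\delta(1-\epsilon)^2}>1$, where $\epsilon=\frac1{2+\delta}$.

**Theorem 2:** In addition to the hypotheses of Theorem 1, assume that $x_0=x_1$ and that $\beta_n\le\gamma<1$ for all $n$. Then every $z\in F(T)$ satisfies

$$\min_{1\le i\le n}\|Tw_i-w_i\|^2\le\frac{\|x_0-z\|^2}{\alpha\beta(1-\gamma)\,n},\qquad n\ge1.$$

**Proof:** Keep the notation of the previous proof. Since $w_n$ and $Tw_n$ are within distance $r_n$ of $z$, Lemma 1 gives

$$\|u_n-z\|^2\le r_n^2-\beta(1-\gamma)\|Tw_n-w_n\|^2.$$

By (3), each of $x_{n+1}$ and $w_{n+1}$ is a convex combination of $x_n$ and $u_n$ with weight at least $\alpha$ on $u_n$. Convexity of the squared norm then yields

$$r_{n+1}^2\le r_n^2-\alpha\beta(1-\gamma)\|Tw_n-w_n\|^2. \tag{5}$$

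Summing (5) and using $w_1=x_1=x_0$, we get

$$\alpha\beta(1-\gamma)\sum_{i=1}^n\|Tw_i-w_i\|^2\le r_1^2=\|x_0-z\|^2.$$

The estimate follows because the smallest term is at most the average. ∎

**Remark:**

- Theorem 1 fails if $b=1$ is allowed in (B). Take $H=\mathbb R$, $Tx=-x$, $\theta_n=\beta_n=1$, $\alpha_n=\frac12$ and $x_0=x_1=1$. Then $w_1=1$, and (3) gives $w_{n+1}=-w_n$. Since $w_n=2x_n-x_{n-1}$, the sequence $\{x_n\}$ cannot converge.

- Both theorems hold for a nonexpansive mapping $T:C\to C$ with a fixed point, where $C\subseteq H$ is closed and convex, provided that $x_0=x_1\in C$. Indeed, (3) shows by induction that $x_n,w_n,u_n\in C$. Since $C$ is weakly closed, the proofs apply unchanged.

## 5. CONCLUDING REMARKS

The proof in [15] expands $w_n$ as the combination $(1+\theta_n)x_n-\theta_nx_{n-1}$. The negative coefficient is the source of the second-order inequality, of the negative term in $\Gamma_n$, and of the monotonicity assumptions. In (3), the extrapolated point is written with positive coefficients, and the single inequality (4) supplies both hypotheses of the classical Lemma 2.

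The argument depends on the relaxation in (2) being taken from $x_n$. We make no claim about the inertial iteration of [3, 10], where it is taken from $w_n$, or about the full two-extrapolation scheme of [5, 6].
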